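# Meta Learning for Ising Model Selection without Centered Tasks: A Threshold at $d\log d$ Samples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Honorio showed that the support union of $K$ random Ising models with $p$ nodes and maximum degree $d$ can be recovered from a constant number $n$ of samples per task, down to edges of strength $\sqrt{d\log p/(nK)}$. Their guarantee needs the task distribution to be centered so that pooling creates no bias. We ask how many samples per task the same rate requires when no centering is assumed. The answer is $\Theta(d\log d)$, independently of $p$. For $n\ge Cd\log d$, a conditional estimator attains the rate for every distribution over bounded-width models whose couplings do not change sign. For $n\le(\frac14-\varepsilon)d\log_2 d$ and all large $K$, every estimator loses a factor $e^{\Omega(d)}$, even on weak ferromagnets. The lower bound rests on a new rigidity theorem: a long sequence of random sign vectors in dimension $n$ is determined, up to symmetry, by the inner products of each vector with its $(2+o(1))n/\log_2 n$ predecessors. For $n\le d^{1-\varepsilon}$, we also show that the rate already fails with polynomially many tasks.

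## 1 Introduction

The Ising model is the basic graphical model for binary data, and estimating its graph from samples is well understood. Under incoherence conditions, $\ell_1$-regularized logistic regression recovers a graph with $p$ nodes and maximum degree $d$ from $O(d^3\log p)$ samples [2]. Later algorithms removed these conditions [3, 4, 5], and a factor $\log p$ is unavoidable [6].

Often there are many related tasks, each with too few samples to be learned alone. Xie and Honorio [1] model this situation by drawing the parameters of $K$ tasks at random, with supports inside one sparse graph, the *support union*. They pool the $n$ samples of every task and run one logistic regression per node. Their Theorem 4.6 states that no false edge is selected and that all edges of strength at least a constant times

$$\sqrt{\frac{d\log p}{nK}} \tag{1}$$

are found. Only the product $nK$ appears, so $n$ may be a constant.

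The price is their Assumption 4.3, which requires the expected gradient of the pooled loss to be as small as the sampling noise. We call this the *centering* condition. As $K$ grows it becomes a system of exact equations on the task distribution, and the example in [1] meets it by tuning a coupling. Without it, pooling has a bias that more tasks cannot remove. We therefore ask:

> How many samples per task are needed to keep the rate (1), up to a polynomial in $d$, when the tasks are not centered?

Existing results do not answer this. Pooling has also been analyzed for sparse regression [7] and precision matrices [8], and the lower bound of [8] involves only $nK$. The transfer learning bounds of Kim and Park [9] for Ising models contain heterogeneity terms that persist as the auxiliary data grow. Anandkumar et al. [10] estimate the union graph of a mixture with a fixed number of components. Learning each task separately needs $n$ to grow with $\log p$.

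To our knowledge, we give the first answer, and it is $n=\Theta(d\log d)$. Above this threshold the rate (1) is attained without centering, dependency or incoherence conditions. Below it, and down to $n=2$, the best constant in front of $\sqrt{\log p/K}$ is $e^{\Theta(d)}$. A parameter count would suggest a threshold of order $d$. The extra logarithm arises because an inner product of two sign vectors carries about $\frac12\log_2 n$ bits.

We build on several classical ideas. Conditioning on a sufficient statistic to remove task-specific parameters is the method of conditional likelihood and exact logistic regression [11, 12, 13]. Lindsay [14] studied its efficiency in mixtures, and our lower bound uses the same completeness principle. Searching over candidate neighborhoods is as in [15]. The scale $n/\log n$ and the union bound in Lemma B.1 come from the coin-weighing problem of Erdős and Rényi [16]. In coin weighing the measurement vectors are known, whereas in our problem they too are visible only through inner products. The real-valued version of that question is Gram matrix rigidity [17], where each vector needs about $n$ inner products. Finally, Theorem 4.7 uses alternating mixtures, a device that also appears in lower bounds for conditional independence testing [18].

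## 2 Preliminaries

### 2.1 Ising Models with Random Parameters

Let $V=\{1,\dots,p\}$. The Ising model with parameter $\theta\in\mathbb R^{\binom p2}$ is

$$\mathbb P_\theta(X)=\frac1{Z(\theta)}\exp\Big\{\sum_{s<t}\theta_{st}X_sX_t\Big\},\qquad X\in\{\pm1\}^p .$$

The parameters $\theta^{(1)},\dots,\theta^{(K)}$ are drawn independently from an unknown *task distribution* $P$. From each $\mathbb P_{\theta^{(k)}}$ we observe $n$ independent samples, labeled by their task. The support union and the mean parameter are

$$S=\{(s,t):P(\theta_{st}\ne0)>0\},\qquad \bar\theta=\mathbb E_P[\theta].$$

We write $S_r$ for the set of neighbors of $r$ in $S$.

The data of one task form an $n\times p$ sign matrix. Its column at node $v$ is $x_v=(x_{1,v},\dots,x_{n,v})\in\{\pm1\}^n$. Given $\theta$, this matrix has probability

$$Z(\theta)^{-n}\exp\Big\{\sum_{s<t}\theta_{st}\langle x_s,x_t\rangle\Big\}. \tag{2}$$

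Throughout, $d\ge2$, $p\ge3$, and $\log$ is the natural logarithm. Shannon entropy $\mathbb H$ and the binary entropy function $h$ are in bits, and $h^{-1}$ takes values in $[0,\frac12]$.

### 2.2 Resolution of Support Union Recovery

We use a guarantee of the same form as in [1]. An estimator $\hat S$ has *resolution* $\alpha$ over a class of task distributions if, for every $P$ in the class,

$$\{(s,t):|\bar\theta_{st}|\ge\alpha\}\subseteq\hat S\subseteq S$$

with probability at least $2/3$. We write $\alpha^*(n,K)$ for the infimum of the achievable resolutions over the class defined in Section 4.1. It is nonincreasing in $n$, since samples can be discarded.

*Remark.* Pooling fails even on three nodes. Let $\theta_{13}=0$, and let $\theta_{12}=\theta_{23}$ equal $0$ or $\operatorname{artanh}a$ with equal probability. The pooled correlations are $c_{12}=c_{23}=a/2$ and $c_{13}=a^2/2\ne c_{12}c_{23}$. Every positive, flip-symmetric law on three spins is an Ising model. So the pooled law is an Ising model that contains the false edge $(1,3)$.

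## 3 Our Conditional Estimation Method

Fix nodes $r<t$ and a set $U\subseteq V\setminus\{r,t\}$. For the data of one task, define the *fiber*

$$F=\{z\in\{\pm1\}^n:\langle z,x_u\rangle=\langle x_r,x_u\rangle\text{ for all }u\in U\}$$

and the statistic

$$W_{rt}(U)=\langle x_r,x_t\rangle-\frac1{|F|}\sum_{z\in F}\langle z,x_t\rangle .$$

If $U$ contains all neighbors of $r$, then by (2) the column $x_r$ is uniform on its fiber given the other columns. In that case $W_{rt}(U)$ has mean zero, whatever the couplings of the task are.

Let $\overline W_{rt}(U)$ be the average over the $K$ tasks, and put

$$L=(2d+4)\log p,\qquad \tau=\sqrt{\frac{2nL}{K}}+\frac{5nL}{K}.$$

We report the pair $(r,t)$ with sign $\sigma\in\{\pm1\}$ if

$$\min_{U_1}\ \max_{U_2}\ \sigma\,\overline W_{rt}(U_1\cup U_2)>\tau, \tag{3}$$

where $U_1,U_2$ range over the subsets of $V\setminus\{r,t\}$ of size at most $d$. This is an exhaustive search. Our results concern sample complexity, and we make no claim of computational efficiency.

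## 4 Theoretical Results

### 4.1 Assumptions

Fix a constant $\omega>0$. We call $P$ *admissible* if it satisfies the following two assumptions.

**Assumption 4.1** (Degree and width). The graph $S$ has maximum degree at most $d$. Almost surely, $\sum_t|\theta_{rt}|\le\omega$ for every node $r$.

**Assumption 4.2** (Consistent signs). For each pair, either $\theta_{st}\ge0$ almost surely or $\theta_{st}\le0$ almost surely.

The signs are unknown and may differ between edges. The couplings may be arbitrarily dependent and may vanish in most tasks. Assumption 4.2 gives $S=\operatorname{supp}(\bar\theta)$, so with $\Delta=\theta-\bar\theta$ we are in the generative model of [1]. It holds in the synthetic experiments and in the illustrative example of [1]. We explain after Corollary 4.6 how to drop it.

We write $h_\omega=h\big(1/(1+e^{2\omega})\big)$. This is a lower bound on the entropy of a spin given any set of other spins, and it tends to $1$ as $\omega\to0$.

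### 4.2 Main Theorems

#### 4.2.1 Support Union Recovery above the Threshold

Our first theorem shows that order $d\log d$ samples per task can replace the centering condition.

**Theorem 4.3.** *Let $\varepsilon\in(0,1)$ and suppose that*

$$d\log_2(6n)\le(1-\varepsilon)\,h_\omega\, n. \tag{4}$$

*There is a constant $C=C(\omega,\varepsilon)$ such that, for every admissible $P$ and every $K$, rule (3) has the following properties with probability at least $1-1/p$.*

*(a) Every reported pair lies in $S$ and is reported with the sign of $\bar\theta_{rt}$.*

*(b) A pair is reported whenever*

$$|\bar\theta_{rt}|\ge C\left(\sqrt{\frac{d\log p}{nK}}+\frac{d\log p}{K}\right).$$

*For $n=2$, the same conclusions hold without (4), with $C=4^d\,C'(\omega)$.*

For $K\ge nd\log p$, the bound in (b) is the rate (1). Some term of order $1/K$ is needed, because an edge may be absent from all $K$ tasks.

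*Sketch of Proof for Theorem 4.3.* Let $z$ be uniform on the fiber. The mean of $\theta_{rt}W_{rt}(U)$ is the Kullback–Leibler divergence created by exchanging $x_r$ and $z$. Every sample in which they differ contributes order $\theta_{rt}^2$ to it. The column $x_r$ has at least $h_\omega n$ bits of entropy, and its fiber reveals at most $d\log_2(6n)$ of them. Under (4), the two vectors therefore differ in order $n$ samples. The full proof is in Appendix A. ∎

#### 4.2.2 Exponential Loss below the Threshold

Our main result is that no estimator can do with fewer samples per task, apart from a constant factor.

**Theorem 4.4.** *Let $\varepsilon\in(0,\frac14)$ and $d\ge d_0(\omega,\varepsilon)$. Suppose that*

$$n\le\big(\tfrac14-\varepsilon\big)\,d\log_2d .$$

*Then for all $p\ge d^5$ and all $K\ge e^{d^5}\log p$,*

$$\alpha^*(n,K)\ \ge\ e^{d/20}\sqrt{\frac{\log p}{K}} .$$

*The bound holds even if all tasks are known to be ferromagnetic.*

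The hard instances satisfy the dependency and incoherence conditions of [1] with constants tending to $1$ (Appendix C). The loss is thus due to the absence of centering alone.

The key step is a statement about sign vectors.

**Theorem 4.5** (Rigidity). *Let $\varepsilon\in(0,\frac12)$, $b\ge b_0(\varepsilon)$, $2\le n\le(\frac12-\varepsilon)\,b\log_2b$ and $N=4nb$. Let $x_1,\dots,x_N$ be independent and uniform in $\{\pm1\}^n$. With probability at least $1-5Ne^{-b/4}$, the following holds. If $z_1,\dots,z_N\in\{\pm1\}^n$ satisfy*

$$\langle z_u,z_v\rangle=\langle x_u,x_v\rangle\quad\text{whenever }|u-v|\le b, \tag{5}$$

*then there is a signed permutation matrix $\Pi$ with $x_v=\Pi z_v$ for all $v$.*

The constant $\frac12$ is optimal. The inner products in (5) have total entropy at most $\frac12Nb\log_2(6n)$, while the sequence modulo signed permutations has entropy $(1-o(1))Nn$.

*Sketch of Proof for Theorems 4.4 and 4.5.* We scan the sequence from left to right and count false solutions of (5). Initially there are at most $2^{nb}$. We show that each new random vector multiplies their expected number by at most $3/4$, so they die out. This proves Theorem 4.5.

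Now take $b=\lfloor d/2\rfloor$ and let the tasks live on the band graph $|u-v|\le b$. The sufficient statistic $\langle x_1,x_N\rangle$ of an extra edge is then, with overwhelming probability, a function of the sufficient statistics of the band. Any such function can be produced by slightly reweighting the distribution of the band couplings. The extra edge is therefore visible only in an exponentially small fraction of tasks. The full proofs are in Appendices B and C. ∎

To state the threshold, define the best constant in the rate by

$$\Lambda(n,d)=\sup_{p}\ \limsup_{K\to\infty}\ \alpha^*(n,K)\sqrt{\frac K{\log p}} .$$

**Corollary 4.6.** *Fix $\omega>0$ and $\varepsilon\in(0,\frac14)$. As $d\to\infty$,*

$$\Lambda(n,d)=\begin{cases}e^{\Theta(d)}&\text{if }\ 2\le n\le(\frac14-\varepsilon)\,d\log_2d,\\[2pt] O\big(\sqrt{d/n}\big)&\text{if }\ n\ge(1+\varepsilon)\,h_\omega^{-1}\,d\log_2d .\end{cases}$$

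*Proof.* In the first range, combine Theorem 4.4 with the case $n=2$ of Theorem 4.3. In the second range, (4) holds for large $d$ with $\varepsilon/3$ in place of $\varepsilon$. ∎

*Remark.* If couplings may change sign, then $\bar\theta_{st}$ can vanish on $S$, and we measure an edge by $\mathbb E_P[\theta_{st}^2]$ instead. The threshold remains $\Theta(d\log d)$ under Assumption 4.1 alone. Resolution $C\sqrt{d\log p/K}$ is achievable once $\lfloor n/2\rfloor$ satisfies (4), and Theorem 4.4 holds as stated. Appendices A and C cover this case too.

#### 4.2.3 Polynomially Many Tasks

Theorem 4.4 concerns the constant in the rate, and it takes $K$ very large. When $n$ is polynomially smaller than $d$, the failure of (1) appears much earlier.

**Theorem 4.7.** *Let $1\le\ell\le d-1$ be an integer and $p\ge16(d+1)$. Put $m=\lfloor(d-1)/\ell\rfloor$ and $a=\min\{n^{-1/2},\tanh(\omega/2)\}$. Then*

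$$K\le\frac{m^\ell}{16}\log\Big\lfloor\frac p{d+1}\Big\rfloor\quad\Longrightarrow\quad\alpha^*(n,K)\ge2^{-\ell}a^{\ell+1}.$$

*The bound holds even if every task is a ferromagnet on a disjoint union of paths.*

To interpret this, let $d$ be large and $p\ge d^2$. For $n=d^\gamma$ with $0<\gamma<1$, and $K$ a small constant times $d^\ell\log p$, the resolution exceeds (1) by a factor of order at least $d^{((1-\gamma)\ell-1)/2}$. This is an arbitrarily large power of $d$ when $\ell$ is a large constant.

In the regime emphasized in [1], $n$ is constant and $K$ is of order $d^3\log p$. There (1) is of order $1/d$, while the choice $\ell=4$ shows that the resolution without centering is bounded below by a constant.

*Sketch of Proof for Theorem 4.7.* We join two nodes by a random path that visits a random subset of $\ell$ groups of nodes. The empty subset gives a direct edge. The data laws for even and odd subsets differ by an average of $m^\ell$ orthogonal functions. The full proof is in Appendix D. ∎

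**Concluding Remarks.** Without centering, tasks and samples per task are not interchangeable: the rate of pooling is available exactly when $n$ is at least of order $d\log d$. Our bounds locate the threshold up to a factor $4/h_\omega$, and we do not determine its exact constant. We also leave open the smallest $K$ at which the loss in Theorem 4.4 appears, and whether a polynomial-time estimator can match Theorem 4.3.

## A Proof of Theorem 4.3

Call $(r,t,U)$ *blocking* if $S_r\setminus\{t\}\subseteq U\subseteq V\setminus\{r,t\}$ and $|U|\le2d$. Fix a blocking triple and a parameter $\theta$ supported on $S$ with width at most $\omega$. Write $W=W_{rt}(U)$. Given the data, let $z$ be uniform on $F$, and let $D$ be the expected Hamming distance between $x_r$ and $z$. All lemmas are proved in Appendix E.

**Lemma A.1.** *If $\theta_{rt}=0$, then $\mathbb E_\theta W=0$. In general,*

$$\theta_{rt}\,\mathbb E_\theta W\ge2e^{-2\omega}\theta_{rt}^2\,D,\qquad \mathbb E_\theta W^2\le n+2n\,|\mathbb E_\theta W| .$$

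**Lemma A.2.** *Under (4), $D\ge h^{-1}(\varepsilon h_\omega)\,n$. If $n=2$, then $D\ge\frac12e^{-2\omega}4^{-d}$.*

By these lemmas, $\mathbb E_\theta W$ has the sign of $\theta_{rt}$, and

$$|\mathbb E_\theta W|\ge\kappa n|\theta_{rt}|. \tag{6}$$

Here $\kappa=2e^{-2\omega}h^{-1}(\varepsilon h_\omega)$ under (4), and $\kappa=\frac12e^{-4\omega}4^{-d}$ for $n=2$.

**Concentration.** Let $w$ be the mean of $W$ over both $\theta\sim P$ and the data. By Assumption 4.2 there is no cancellation between tasks. Hence $w$ has the sign of $\bar\theta_{rt}$, and

$$|w|\ge\kappa n|\bar\theta_{rt}|,\qquad \mathbb EW^2\le n+2n|w| .$$

Since $|W-w|\le4n$, Bernstein's inequality gives, with probability at least $1-2e^{-L}$,

$$|\overline W_{rt}(U)-w|\le\sqrt{\frac{2(n+2n|w|)L}{K}}+\frac{8nL}{3K}\le\frac{|w|}2+\tau. \tag{7}$$

The last step uses $2\sqrt{|w|nL/K}\le|w|/2+2nL/K$. There are at most $p^{2d+2}$ blocking triples. So (7) holds for all of them with probability at least $1-2p^{-2}\ge1-1/p$. Assume this event.

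**No false edges.** Suppose $\sigma\bar\theta_{rt}\le0$, and take $U_1=S_r\setminus\{t\}$. For every $U_2$, the triple $(r,t,U_1\cup U_2)$ is blocking and has $\sigma w\le0$. By (7), $\sigma\overline W_{rt}(U_1\cup U_2)\le\tau$. So (3) fails, which proves (a).

**Strong edges are found.** Suppose $\sigma\bar\theta_{rt}>4\tau/(\kappa n)$. Given any $U_1$, take $U_2=S_r\setminus\{t\}$. The triple is blocking and has $\sigma w>4\tau$. By (7), $\sigma\overline W_{rt}(U_1\cup U_2)>\tau$, so (3) holds. Since $L\le4d\log p$, this proves (b). ∎

**Couplings that change sign.** Suppose $n'=\lfloor n/2\rfloor$ satisfies (4). Compute $W$ on two disjoint groups of $n'$ samples from the same task, and multiply the two values. The product is bounded by $4n'^2$ in absolute value.

For a blocking triple, its mean is $\mathbb E_P[(\mathbb E_\theta W)^2]$. This is zero if $(r,t)\notin S$, and it is at least $\kappa^2n'^2\,\mathbb E_P[\theta_{rt}^2]$ by (6). By Hoeffding's inequality, with probability at least $1-1/p$ the task averages of all blocking triples are within $\tau'=4n'^2\sqrt{2L/K}$ of their means.

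Apply (3) to the products, with $\sigma=1$ and threshold $\tau'$. By the two arguments above, it reports no pair outside $S$, and it reports every pair with $\mathbb E_P[\theta_{rt}^2]>8\kappa^{-2}\sqrt{2L/K}$.

## B Proof of Theorem 4.5

Let $A,B$ be $b\times n$ sign matrices. Write $B\sim A$ if $B=A\Pi$ for a signed permutation matrix $\Pi$. Call $x\in\{\pm1\}^n$ *isolated for $A$* if

$$\|A(x'-x)\|_\infty>2\quad\text{for every }x'\in\{\pm1\}^n\text{ at Hamming distance at least }2\text{ from }x .$$

At distance one, $A(x'-x)$ is $\pm2$ times a column of $A$ and so is nonzero. An isolated $x$ is therefore the only sign vector with image $Ax$.

**Lemma B.1.** *Under the hypotheses of Theorem 4.5, fix $x$ and let $A$ be uniformly random. Then $x$ is isolated for $A$ with probability at least $1-2e^{-b/4}$.*

**Lemma B.2.** *If $n\ge2$ and $B\not\sim A$, then there are at most $\frac34\,2^n$ pairs $(x,z)$ of sign vectors such that $x$ is isolated for $A$ and $Ax=Bz$.*

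Lemma B.2 is deterministic and asks nothing further of $B$. This lets us apply it to false solutions, whose distribution we do not control.

**False solutions die out.** For $b\le v\le N$, let $A^{(v)}$ be the matrix with rows $x_{v-b+1},\dots,x_v$. Define $B^{(v)}$ in the same way from a sequence $(z_u)$.

Let $R_v$ be the number of sequences $z_1,\dots,z_v$ that satisfy (5) for indices up to $v$ and have $B^{(u)}\not\sim A^{(u)}$ for all $b\le u\le v$. Let $I_v$ be the indicator that $x_{u+1}$ is isolated for $A^{(u)}$ for all $b\le u<v$.

A sequence counted by $R_{v+1}$ extends one counted by $R_v$, and it satisfies $B^{(v)}z_{v+1}=A^{(v)}x_{v+1}$. The vector $x_{v+1}$ is uniform and independent of the past. Applying Lemma B.2 to each sequence counted by $R_v$ gives

$$\mathbb E[R_{v+1}I_{v+1}\mid x_1,\dots,x_v]\le\tfrac34\,R_vI_v .$$

We have $R_b\le2^{nb}$ and $N-b\ge3.5\,nb$. By Markov's inequality,

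$$\mathbb P(R_N\ge1,\ I_N=1)\le2^{nb}(3/4)^{3.5\,nb}\le e^{-0.3\,nb}\le e^{-b/4}. \tag{8}$$

**One correct window determines everything.** Consider the event that every $x_v$ is isolated for the matrix of its $b$ predecessors and for the matrix of its $b$ successors, whenever these exist. By Lemma B.1, it fails with probability at most $4Ne^{-b/4}$. By (8), with probability at least $1-5Ne^{-b/4}$ it holds and $R_N=0$.

In that case, let $(z_v)$ satisfy (5). Since $R_N=0$, there are $u$ and $\Pi$ with $B^{(u)}=A^{(u)}\Pi$. This means $x_v=\Pi z_v$ for $u-b<v\le u$. If $u<N$, then

$$A^{(u)}\Pi z_{u+1}=B^{(u)}z_{u+1}=A^{(u)}x_{u+1},$$

and isolation gives $\Pi z_{u+1}=x_{u+1}$. By induction the identity extends to all larger indices. The same induction with successors extends it to all smaller indices. ∎

## C Proof of Theorem 4.4

The first lemma reduces the problem to one block of nodes. The second is a quantitative form of completeness for the statistics in (2).

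**Lemma C.1.** *Let $P_0,P_1$ be admissible task distributions on $N$ nodes, and let $Q_0,Q_1$ be the corresponding laws of the data matrix of one task. Suppose some pair lies outside the support union of $P_0$ and has strength at least $\alpha>0$ under $P_1$. If $M=\lfloor p/N\rfloor\ge16$ and $K\cdot\mathrm{KL}(Q_1\|Q_0)\le\frac14\log M$, then $\alpha^*(n,K)\ge\alpha$. This holds for either measure of strength, $|\bar\theta_{st}|$ or $\mathbb E[\theta_{st}^2]$.*

**Lemma C.2.** *Let $0<\beta\le\frac16$, $\Gamma=\{\beta(1+j/n):j=0,\dots,n\}$ and $\mathcal T=\{-n,-n+2,\dots,n\}$. For any finite set $\mathcal B$, every function $g:\mathcal T^{\mathcal B}\to\mathbb R$ can be written as*

$$g(T)=\sum_{\vartheta\in\Gamma^{\mathcal B}}c(\vartheta)\,e^{\langle\vartheta,T\rangle}\qquad\text{with}\qquad\|c\|_\infty\le(3n/\beta)^{n|\mathcal B|}\,\|g\|_\infty .$$

**Step 1: the graph.** By monotonicity in $n$, we may take $n=\lfloor(\frac14-\varepsilon)d\log_2d\rfloor$. Put $b=\lfloor d/2\rfloor$ and $N=4nb$. For large $d$ we have $2\le n\le(\frac12-\varepsilon)b\log_2b$, so Theorem 4.5 applies.

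Let $\mathcal B$ be the set of pairs $u<v$ in $\{1,\dots,N\}$ with $v-u\le b$. Then $|\mathcal B|\le Nb\le nd^2$. The graph $\mathcal B\cup\{(1,N)\}$ has maximum degree at most $d$. Write

$$T=\big(\langle x_u,x_v\rangle\big)_{(u,v)\in\mathcal B}\in\mathcal T^{\mathcal B},\qquad Y=\langle x_1,x_N\rangle .$$

If a value of $T$ is attained, and all matrices attaining it share one value of $Y$, let $\hat Y(T)$ be that value. Otherwise set $\hat Y(T)=0$. Signed permutations preserve inner products. So by Theorem 4.5, for a uniformly random matrix,

$$\mathbb P\big(Y\ne\hat Y(T)\big)\le\delta:=5Ne^{-b/4}. \tag{9}$$

**Step 2: two task distributions.** Put

$$\beta=\frac1{2n|\mathcal B|},\qquad \Phi(T)=\sum_{\vartheta\in\Gamma^{\mathcal B}}e^{\langle\vartheta,T\rangle},\qquad \rho=e^{d/18}\sqrt{\frac{\log p}K}.$$

Then $|\langle\vartheta,T\rangle|$, $|\beta Y|$ and $|\beta\hat Y|$ are all at most $1$. By Lemma C.2,

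$$\Phi(T)\,e^{\beta\hat Y(T)}=\sum_\vartheta c(\vartheta)e^{\langle\vartheta,T\rangle},\qquad \|c\|_\infty\le(3n/\beta)^{n|\mathcal B|}\,e^2(n+1)^{|\mathcal B|}=e^{O(d^4\log^3d)} .$$

Since $K\ge e^{d^5}\log p$, for large $d$ we have $\rho\le1$ and $\rho\|c\|_\infty<1$.

Positive weights $\nu(\theta)$ on a finite set of parameters define a task distribution $P(\theta)\propto\nu(\theta)Z(\theta)^n$. By (2), its data law is proportional to $\sum_\theta\nu(\theta)\exp\{\sum_{s<t}\theta_{st}\langle x_s,x_t\rangle\}$. Write $(\vartheta,y)$ for the parameter with couplings $\vartheta\in\Gamma^{\mathcal B}$ on $\mathcal B$ and coupling $y$ on $(1,N)$.

- Define $P_1$ by giving weight $1$ to each $(\vartheta,0)$ and weight $\rho$ to each $(\vartheta,\beta)$.
- Define $P_0$ by giving weight $1+\rho\,c(\vartheta)>0$ to each $(\vartheta,0)$.

Their data laws are exactly

$$Q_1\propto\Phi(T)\big(1+\rho e^{\beta Y}\big),\qquad Q_0\propto\Phi(T)\big(1+\rho e^{\beta\hat Y(T)}\big).$$

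All tasks are ferromagnetic, and their width is at most $2\beta d\le\omega$ for large $d$. So both distributions are admissible. The pair $(1,N)$ is outside the support union of $P_0$.

Since $Z(\vartheta,\beta)^n\ge e^{-1}Z(\vartheta,0)^n$, we have $P_1(\theta_{1N}=\beta)\ge\rho/(e+\rho)\ge\rho/4$. As $1/\beta$ is polynomial in $d$, for large $d$

$$\mathbb E_{P_1}[\theta_{1N}]\ \ge\ \mathbb E_{P_1}[\theta_{1N}^2]\ \ge\ \frac{\rho\beta^2}4\ \ge\ e^{d/20}\sqrt{\frac{\log p}K}. \tag{10}$$

**Step 3: the data laws are close.** Let

$$\varphi=\log(1+\rho e^{\beta Y})-\log(1+\rho e^{\beta\hat Y(T)}).$$

Then $|\varphi|\le e\rho$, and $\varphi=0$ when $Y=\hat Y(T)$. For $s\in[0,1]$, let $Q_s\propto Q_0e^{s\varphi}$. The largest and smallest probabilities under $Q_s$ have ratio at most $e^2(1+e)<28$. So (9) gives $Q_s(\varphi\ne0)\le28\delta$, and

$$\mathrm{KL}(Q_1\|Q_0)=\int_0^1s\,\mathrm{Var}_{Q_s}(\varphi)\,ds\le14e^2\rho^2\delta .$$

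Using $b\ge(d-1)/2$ and $N\le d^2\log_2d$, we get for large $d$

$$K\cdot\mathrm{KL}(Q_1\|Q_0)\le70e^2N\,e^{d/9-(d-1)/8}\log p\le\tfrac18\log p .$$

Since $p\ge d^5$, we also have $\lfloor p/N\rfloor\ge\sqrt p\ge16$ for large $d$. Lemma C.1 and (10) complete the proof, for both measures of strength. ∎

*Remark.* In these instances the couplings of a block sum to at most $2/n$. One sample of a block therefore has a law within a factor $e^{4/n}$ of uniform, and different blocks are independent and flip-symmetric. So the covariance matrix has norm at most $e^{4/n}$, and the Fisher information matrix $\bar Q$ of [1] differs from the identity by $O(1/n)$ in each entry. Since $d/n\to0$, Assumptions 4.1 and 4.2 of [1] hold with constants tending to $1$.

## D Proof of Theorem 4.7

Take two nodes $r,t$ and disjoint groups $V_1,\dots,V_\ell$ of $m$ further nodes each. Add isolated nodes to reach $N=d+1$ nodes, so that the degree bound holds automatically.

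**Path models.** For $u=(u_1,\dots,u_\ell)\in V_1\times\dots\times V_\ell$, put $u_0=r$ and $u_{\ell+1}=t$. For $J\subseteq\{1,\dots,\ell\}$, consider the path through the nodes $u_j$ with $j\in J\cup\{0,\ell+1\}$, in increasing order of $j$. Give the edge between consecutive nodes $u_j,u_{j'}$ the coupling $\operatorname{artanh}(a^{j'-j})$. The width is at most $2\operatorname{artanh}a\le\omega$. Relative to the uniform law, the data matrix has density

$$f_{J,u}=\prod_{(j,j')\text{ consecutive}}\ \prod_{i=1}^n\big(1+a^{j'-j}\,x_{i,u_j}x_{i,u_{j'}}\big).$$

Let $\mathcal E_j$ be the operator that averages over the columns of $V_j$. These operators are commuting orthogonal projections in $L^2$ of the uniform law. Averaging out an interior node of a path multiplies the parameters of its two edges. Hence $f_{J,u}=\prod_{j\notin J}\mathcal E_j\,f_u$, where $f_u$ is the density of the full path. Therefore

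$$G_u:=\sum_J(-1)^{\ell-|J|}f_{J,u}=\prod_{j=1}^\ell(I-\mathcal E_j)\,f_u,\qquad \|G_u\|_2^2\le\|f_u\|_2^2=(1+a^2)^{n(\ell+1)}\le e^{\ell+1}.$$

If $u_j\ne u'_j$ for some $j$, then $G_u$ averages to zero over the column $x_{u_j}$, while $G_{u'}$ does not depend on that column. So the $m^\ell$ functions $G_u$ are orthogonal.

**Two task distributions.** Under $P_1$, the task is $\theta=0$ with probability $\frac12$. Otherwise it is the path model with $u$ uniform and $J$ uniform among sets of even size. Define $P_0$ in the same way with sets of odd size.

The edge $(r,t)$ occurs only for $J=\emptyset$. It is therefore outside the support union of $P_0$, and its mean under $P_1$ is at least $2^{-\ell}a^{\ell+1}$.

The densities of $Q_1$ and $Q_0$ differ by $\pm2^{-\ell}m^{-\ell}\sum_uG_u$, and the density of $Q_0$ is at least $\frac12$. Thus

$$\mathrm{KL}(Q_1\|Q_0)\le\chi^2(Q_1\|Q_0)\le2\cdot4^{-\ell}m^{-\ell}e^{\ell+1}\le4m^{-\ell}.$$

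Lemma C.1 completes the proof. ∎

## E Proof of Lemmas

### E.1 Proof of Lemma A.1

All neighbors of $r$ lie in $U\cup\{t\}$. So the law of $(X_r,X_t,X_U)$ in one sample has the form

$$\exp\Big\{\theta_{rt}X_rX_t+\sum_{u\in U}\theta_{ru}X_rX_u\Big\}\,\psi(X_t,X_U) \tag{11}$$

with $\psi>0$.

Let $\mu$ be the law of $(x_r,z,x_t,x_U)$, and let $\mu'$ be the law obtained by exchanging the first two components. The vectors $x_r$ and $z$ have the same fiber and the same inner products with $x_U$. Hence $\mu$ and $\mu'$ have the same support, and on it

$$\log(\mu/\mu')=\theta_{rt}\langle x_r-z,x_t\rangle .$$

Also, $\mathbb E_\theta W=\mathbb E_\mu\langle x_r-z,x_t\rangle$. If $\theta_{rt}=0$, then $\mu=\mu'$ and this mean is zero. In general,

$$\theta_{rt}\,\mathbb E_\theta W=\mathrm{KL}(\mu\|\mu').$$

By the chain rule, this is at least the expected divergence between the two conditional laws of $x_t$ given $(x_r,z,x_U)$. Under $\mu$ that law is $\prod_i\mathbb P_\theta(\,\cdot\mid X_r=x_{i,r},X_U=x_{i,U})$. Under $\mu'$ it is the same product with $z_i$ in place of $x_{i,r}$.

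By (11), $\mathbb E[X_t\mid X_r,X_U]=\tanh(\eta+\theta_{rt}X_r)$ for some $\eta=\eta(X_U)$. This conditional mean is an average of values $\tanh(\sum_v\theta_{tv}X_v)$, so $|\eta\pm\theta_{rt}|\le\omega$. The divergence between spins with fields $\eta+\theta_{rt}$ and $\eta-\theta_{rt}$ is a Bregman divergence of $\log\cosh$. In either order it is at least

$$\tfrac12(2\theta_{rt})^2\operatorname{sech}^2\omega\ge2e^{-2\omega}\theta_{rt}^2 .$$

Summing over the samples with $x_{i,r}\ne z_i$ proves the first inequality.

For the second, let $\mathcal F$ be the $\sigma$-field generated by $x_t$, $x_U$ and $F$. Given $(x_t,x_U)$, the entries of $x_r$ are independent. Hence

$$\mathbb E\,\mathrm{Var}(W\mid\mathcal F)=\mathbb E\,\mathrm{Var}(\langle x_r,x_t\rangle\mid\mathcal F)\le\mathbb E\,\mathrm{Var}(\langle x_r,x_t\rangle\mid x_t,x_U)\le n .$$

Given $\mathcal F$, the law of $x_r$ is the uniform law on $F$ tilted by $e^{\theta_{rt}\langle\cdot,x_t\rangle}$. So $\mathbb E[W\mid\mathcal F]$ is zero or has the sign of $\theta_{rt}$, and its absolute value is at most $2n$. Its second moment is therefore at most $2n|\mathbb E_\theta W|$. Adding the two bounds finishes the proof. ∎

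### E.2 Proof of Lemma A.2

Given $x_U$, the fiber is determined by the integers $(n+\langle x_r,x_u\rangle)/2$ for $u\in U$. Each has conditional variance at most $n/4$. An integer random variable of variance $v$ has entropy at most $\frac12\log_2\big(2\pi e(v+\frac1{12})\big)$ [19]. Since $2\pi e(\frac n4+\frac1{12})\le6n$ and $|U|\le2d$,

$$\mathbb H(F\mid x_U)\le d\log_2(6n).$$

By the width bound, $\mathbb H(x_r\mid x_U)\ge nh_\omega$. Under (4), it follows that

$$\mathbb H(z\mid x_r,x_U)=\mathbb E\log_2|F|\ \ge\ \mathbb H(x_r\mid F,x_U)\ \ge\ nh_\omega-d\log_2(6n)\ \ge\ \varepsilon h_\omega n .$$

Given $x_r$, the vector $z$ is determined by the positions where the two differ. By subadditivity of entropy and concavity of $h$, the left side is at most $n\,h(D/n)$. This proves the first claim.

Now let $n=2$. The two samples agree on $U$ with probability at least $2^{-|U|}\ge4^{-d}$. Given their common value on $U$, they differ at $r$ with probability at least $\frac12\operatorname{sech}^2\omega\ge\frac12e^{-2\omega}$. In that case $\langle x_r,x_u\rangle=0$ for all $u\in U$. So $F$ is closed under negation, and the mean distance from $x_r$ to $z$ equals $1$. ∎

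### E.3 Proof of Lemma B.1

Let $x'$ be at distance $w\ge2$ from $x$. The $b$ entries of $A(x'-x)/2$ are independent sums of $w$ uniform signs. Such a sum lies in $[-1,1]$ with probability at most $\min\{3/4,\ 2/\sqrt w\}$.

Put $w_0=b/(30\log(n+1))$. At most $(n+1)^{w_0}=e^{b/30}$ vectors $x'$ have $w\le w_0$. Their contribution to a union bound is at most

$$e^{b/30}(3/4)^b\le e^{-b/4}.$$

Since $2^n\le b^{(1/2-\varepsilon)b}$, the remaining vectors contribute at most

$$2^n\Big(\frac4{w_0}\Big)^{b/2}\le\Big(\frac{120\log(n+1)}{b^{2\varepsilon}}\Big)^{b/2}\le e^{-b/4}$$

for large $b$. ∎

### E.4 Proof of Lemma B.2

Let $\mathcal Z$ be the set of vectors $z$ that occur in such a pair. By isolation, each $z\in\mathcal Z$ has exactly one partner $\pi(z)$. So the number of pairs is $|\mathcal Z|$. We assume $|\mathcal Z|>\frac34\,2^n$ and show that $B\sim A$.

For any two coordinates $j\ne j'$, the two-dimensional faces in these directions partition the cube. At least one of them lies entirely in $\mathcal Z$.

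*Every column of $B$ is a column of $A$ up to sign.* Take $z,z'\in\mathcal Z$ that differ only in coordinate $j$. Then

$$A(\pi(z')-\pi(z))=\pm2B_j,$$

where $B_j$ is the $j$th column of $B$. This vector is nonzero and has sup norm $2$. By isolation, $\pi(z)$ and $\pi(z')$ differ in exactly one coordinate $i$. Hence $B_j=\pm A_i$.

*The columns of $B$ are distinct up to sign.* Suppose $B_{j'}=\sigma B_j$ with $j\ne j'$ and $\sigma\in\{\pm1\}$. In a face contained in $\mathcal Z$, let $z^0,z^1,z^2$ be the points whose coordinates $(j,j')$ are $(-1,-\sigma)$, $(1,-\sigma)$ and $(1,\sigma)$. Their partners satisfy

$$A(x^1-x^0)=A(x^2-x^1)=2B_j .$$

By the previous paragraph, $x^0$ and $x^2$ are neighbors of $x^1$ in the cube. They are distinct because their images differ. So $x'=x^0+x^2-x^1$ is a sign vector at distance $2$ from $x^1$, and $Ax'=Ax^1$. This contradicts the isolation of $x^1$.

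The $n$ columns of $B$ thus match $n$ different columns of $A$ up to sign, which means $B\sim A$. ∎

### E.5 Proof of Lemma C.1

Form $M$ disjoint blocks of $N$ nodes and leave the other nodes isolated. Under hypothesis $j\in\{1,\dots,M\}$, draw the parameters of the blocks independently, from $P_1$ in block $j$ and from $P_0$ elsewhere. Each of these task distributions is admissible.

An output that achieves resolution $\alpha$ contains the distinguished pair of block $j$ and of no other block. It therefore identifies $j$.

Let $j$ be uniform. Comparing with the law that uses $P_0$ in every block shows that the mutual information between $j$ and the data is at most $K\cdot\mathrm{KL}(Q_1\|Q_0)$. By Fano's inequality, $j$ is identified with probability at most

$$\frac{\frac14\log M+\log2}{\log M}\le\frac12<\frac23 .$$

So no estimator has resolution $\alpha$. ∎

### E.6 Proof of Lemma C.2

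First let $|\mathcal B|=1$. Write $\vartheta_j=\beta(1+j/n)$ and $y_j=e^{2\vartheta_j}$. The points $y_j$ lie in $[1,2]$ and are at least $2\beta/n$ apart. We must solve

$$\sum_{j=0}^nc_j\,e^{-n\vartheta_j}\,y_j^{\,l}=g(2l-n),\qquad l=0,\dots,n .$$

Expand the Lagrange polynomials as

$$\prod_{j'\ne j}\frac{y-y_{j'}}{y_j-y_{j'}}=\sum_{l=0}^nq_{jl}\,y^l .$$

The solution is $c_j=e^{n\vartheta_j}\sum_lq_{jl}\,g(2l-n)$. We have $\sum_l|q_{jl}|\le3^n\big(n/(2\beta)\big)^n$ and $e^{n\vartheta_j}\le2^n$. So the inverse of the matrix $(e^{\vartheta T})_{T\in\mathcal T,\vartheta\in\Gamma}$ has $\ell_\infty$ operator norm at most $(3n/\beta)^n$.

For general $\mathcal B$, the matrix is the $|\mathcal B|$-fold tensor power of this one. The $\ell_\infty$ operator norm is multiplicative under tensor products, which gives the stated bound. ∎
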